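\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Hs}{\mathcal{H}^s}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\title{Scale-Invariant Approximation at Minimum Width and Optimal Depth\\ by Homogeneous Multilayer Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilayer perceptron with no biases and a homogeneous activation (HomoMLP) commutes with rescaling of its input. Tang et al.\ proved that HomoMLPs of width $2(n+4)$ approximate all positive homogeneous functions of $n$ variables in $L^1$. We show that width $n$ is necessary and sufficient when $n\ge3$. More generally, for any fixed Leaky ReLU and $n\ge2$, the minimum width is exactly $\max\{n,m,3\}$ for $L^p$ approximation of maps $\R^n\to\R^m$, and exactly $n+1$ for uniform approximation of scalar functions. Networks this narrow also attain the optimal rate. For targets of any H\"older smoothness $s>0$, they reach error $\epsilon$ at depth $O(\epsilon^{-(n-1)/(2s)})$, in $L^p$ for $n\ge2$ and uniformly for $n\ge3$. No fixed width gives a better order.
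\end{abstract}

\section{Introduction}

Shortest-path lengths, maximum flows and optimal tour lengths all double when the edge weights double. Tang et al.~\cite{tang} built this symmetry into neural networks by deleting the biases and admitting only homogeneous activations, such as ReLU and Leaky ReLU. Their universal approximation theorem \cite[Theorem~2]{tang} states that such a HomoMLP of width $2(n+4)$ approximates, in $L^1$, any integrable positive homogeneous function on a compact subset of $\R^n$. Their proof uses ReLU and in fact gives width $\max\{2n,n+5\}$. It gives no bound on the depth.

Networks with biases, however, need only about $n$ neurons per layer \cite{hanin,cai,kim}. Two issues prevent us from transferring these results. 1) A HomoMLP can imitate a bias only through a feature that is positive in every direction, and no linear feature is. The construction in \cite{tang} uses $\|x\|_1$ and spends $2n$ neurons on computing it. Sharper theorems for networks with biases lower the term $n+5$ but leave this layer as it is. 2) Constructions with the optimal depth keep the input, a table of values and partial results in separate neurons. At the minimum width there is no room for all of them.

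For the first issue, we cut the sphere of directions open and unfold it. This computes $\|x\|_1$ in place, with no extra neuron and no loss of information, outside an arbitrarily thin cone. For the second, we run the whole computation on the digits of a single coordinate. To remove the exceptional cones in the uniform norm, we compute a correction, apply a bounded part of it, and then run the computation backwards.

The contributions are the following. \textbf{(1)} We reduce the width in the theorem of \cite{tang} from $2(n+4)$ to $\max\{n,3\}$, and extend it to vector outputs, all $p<\infty$ and general input distributions. \textbf{(2)} We prove that width $n+1$ gives a guarantee at every input and every scale. \textbf{(3)} We bound the depth at these widths for every H\"older smoothness. \textbf{(4)} We prove matching lower bounds on the widths and on the depth. Table~\ref{tab} compares the results.

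\begin{table}[h]
\centering
\caption{Approximation of scalar positive homogeneous functions by HomoMLPs, $n\ge3$. The depth is for error $\epsilon$ and smoothness $s$.}
\label{tab}
\begin{tabular}{lllll}
\toprule
 & Norm & Activation used & Width & Depth\\
\midrule
\cite{tang}, statement & $L^1$ & ReLU & $2(n+4)$ & no bound\\
\cite{tang}, proof & $L^1$ & ReLU & $\max\{2n,n+5\}$ & no bound\\
\cite{tang,bamberger} & uniform & ReLU & no bound & $2$\\
Theorems \ref{thm:lp} and \ref{thm:lower} & $L^p$ & Leaky ReLU & $n$ (optimal) & $\Theta(\epsilon^{-(n-1)/(2s)})$\\
Theorems \ref{thm:unif} and \ref{thm:lower} & uniform & Leaky ReLU & $n+1$ (optimal) & $\Theta(\epsilon^{-(n-1)/(2s)})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Homogeneous Networks.} The closest work after \cite{tang} is by Bamberger, Heckel and Krahmer~\cite{bamberger}. They identify the activations for which bias-free networks are universal and show that two hidden layers are needed, with no restriction on the width. Puthawala et al.~\cite{puthawala} show that an injective ReLU layer on $\R^n$ has at least $2n$ neurons, which is one reason to use Leaky ReLU here. We know of no earlier universality theorem for HomoMLPs below width $2n$.

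\textbf{Minimum Width with Biases.} The bound $n+4$ of Lu et al.~\cite{lu17}, on which \cite{tang} rests, was improved by Hanin and Sellke~\cite{hanin} and by Park et al.~\cite{park}. On compact sets the minimum width in $L^p$ is $\max\{n,m,2\}$, by Cai~\cite{cai} for Leaky ReLU and by Kim, Min and Park~\cite{kim} for ReLU. The invertibility of Leaky ReLU is exploited in \cite{duan,hwang,rochau}. All of these constructions use biases. We borrow the division into encoder, memorizer and decoder from \cite{park}.

\textbf{Optimal Depth with Biases.} Bit extraction~\cite{bmm,bhlm} gives the rate $L^{-2s/n}$ at depth $L$ on $[0,1]^n$ \cite{yarotsky,lu21,siegel}. Siegel~\cite{siegel} obtains it for all $s>0$ at width $25n+31$. Liu and Chen~\cite{liu} obtain the optimal rate for continuous functions at width $n+1$ in $L^p$ and $n+11$ in the uniform norm. Hernandez and Zuazua~\cite{hernandez} prove slower rates at width $n+1$ with control of the weights. Our multilevel rounding of polynomials and our depth lower bound follow \cite{siegel}. Covering exceptional sets by several grids is an idea from \cite{lu21,siegel}, where the results are stored in parallel and combined by medians.

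\textbf{Computation in Small Space.} Moving digits between real coordinates by piecewise affine maps goes back to Moore~\cite{moore}. Recovering an input by undoing a computation is due to Bennett~\cite{bennett}.

\section{Backgrounds}

\textbf{Homogeneous functions.} Throughout, $n\ge2$, $m\ge1$ and $d=n-1$. We write $|\cdot|$ for the Euclidean norm, $\Sp$ and $\Ball$ for the unit sphere and ball of $\R^n$, and $t_\pm=\max(\pm t,0)$. A function $f:\R^n\to\R^m$ is \emph{(positive) homogeneous} if $f(\lambda x)=\lambda f(x)$ for all $\lambda>0$.

Let $s>0$ and $\kappa=\lceil s\rceil-1$. A scalar function has $C^s$ norm at most one if its derivatives of orders $0,\dots,\kappa$ are bounded by one and the last is $(s-\kappa)$-H\"older with constant one, in operator norm. The class $\Hs$ consists of the homogeneous functions whose components have $C^s$ norm at most one on $\{1/2<|x|<2\}$. It is invariant under rotations of the input.

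\textbf{HomoMLP.} A HomoMLP of depth $L\ge1$ and width $w$ is a map
\[
F=W_L\circ\sigma\circ W_{L-1}\circ\cdots\circ\sigma\circ W_0,
\]
where the $W_i$ are linear, each hidden layer has at most $w$ neurons, and the homogeneous function $\sigma:\R\to\R$ acts coordinatewise. Up to factors that the $W_i$ absorb, every nonzero $\sigma$ equals $\sigma_\alpha(t)=\max(t,\alpha t)$ for some $\alpha\in[-1,1]$. We call the HomoMLP \emph{leaky} if $0<\alpha<1$. The slope $\alpha$ is arbitrary but fixed in advance.

\section{Method}

We first describe the two modules that replace biases, and then state the results. The proofs are in the Appendix.

\subsection{Shear module}

A narrow network with biases preserves a coordinate by shifting it into a linear piece of the activation. A leaky HomoMLP can use instead the identity
\begin{equation}\label{eq:inv}
\sigma_\alpha^{-1}(t)=-\sigma_\alpha(-t)/\alpha .
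\end{equation}
It allows four layers of width $w$ to compute exactly any \emph{shear} of $\R^w$,
\begin{equation}\label{eq:shear}
x\mapsto x+\ell(x)_+\,u,\qquad \ell\text{ linear},\quad \ell(u)=0 .
\end{equation}

\subsection{Unfolding module}

For $k\ge2$, on the cone $\Omega=\{x\in\R^k: x_1\ne0\text{ or }x_2>0\}$, define
\begin{equation}\label{eq:U}
U(x)=\bigl(x_1+2\sgn(x_1)(x_2)_-,\ x_3,\dots,x_k,\ \|x\|_1\bigr)\in\R^k .
\end{equation}
This map lays the $\ell_1$ sphere flat in an affine hyperplane, and its inverse is Lipschitz. It jumps across the cut $\R^k\setminus\Omega$, so no network equals it. On each compact subset of $\Omega$, however, it is a product of $k+2$ shears and linear maps. Neither this number nor our bound on the last output depends on how close the subset comes to the cut.

\subsection{Theoretical analysis of narrow HomoMLPs}

In the following statements $0<\epsilon<1$.

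\begin{theorem}[$L^p$ approximation at minimum width]\label{thm:lp}
Let $1\le p<\infty$, and let $\mu$ be a Borel measure on $\R^n$ with $\int|x|^p\,d\mu\le1$.
\begin{enumerate}
\item[(a)] For every homogeneous Borel function $f\in L^p(\mu;\R^m)$ there is a leaky HomoMLP $F$ of width $\max\{n,m,3\}$ with $\|f-F\|_{L^p(\mu)}\le\epsilon$.
\item[(b)] If $f\in\Hs$, then $F$ can be chosen of depth at most $C\epsilon^{-(n-1)/(2s)}$, where $C$ depends only on $n,m,s$.
\end{enumerate}
\end{theorem}

Take $m=p=1$, and let $\mu$ be a multiple of Lebesgue measure on a compact set. Part (a) is then Theorem~2 of \cite{tang} with $\max\{n,3\}$ in place of $2(n+4)$. If different neurons may use different homogeneous activations, that theorem also holds at width $2$ for $n=2$; see Appendix~\ref{app:lp}.

\begin{theorem}[Uniform approximation]\label{thm:unif}
Let $f:\R^n\to\R^m$ be continuous and homogeneous.
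\begin{enumerate}
\item[(a)] There is a leaky HomoMLP $F$ of width $n+m$ with $|f(x)-F(x)|\le\epsilon|x|$ for all $x\in\R^n$.
\item[(b)] If $f\in\Hs$, this accuracy is reached at width $\max\{n,3\}+m$ and depth at most $C\epsilon^{-(n-1)/(2s)}$, where $C$ depends only on $n,m,s,\alpha$.
\end{enumerate}
\end{theorem}

Call a class of networks \emph{universal} in a norm if its closure contains all continuous homogeneous functions $\R^n\to\R^m$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix any homogeneous activation.
\begin{enumerate}
\item[(a)] Universality in $L^1(\Ball)$ requires width at least $\max\{n,m\}$. For a Leaky ReLU it requires width at least $\max\{n,m,3\}$.
\item[(b)] Universality in the uniform norm on $\Sp$ requires width at least $n+1$.
\item[(c)] There is $c=c(n,s)>0$ such that, for all $W\ge n$ and $L\ge1$, some scalar $f\in\Hs$ satisfies
\[
\|f-F\|_{L^1(\Ball)}\ge c\,(W^3L^2)^{-s/(n-1)}
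\]
for every HomoMLP $F$ of width $W$ and depth at most $L$.
\end{enumerate}
\end{theorem}

On homogeneous functions, the $L^p(\Ball)$ norms and the uniform norm on $\Sp$ dominate the $L^1(\Ball)$ norm up to constants. So (a) and (c) apply to these norms as well.

\section{Conclusion}

For scalar targets in dimension $n\ge3$, leaky HomoMLPs attain the minimum width and the optimal order of depth simultaneously, both in $L^p$ and uniformly. In $L^p$ the same holds for vector targets. We do not claim that the uniform width $n+m$ is minimal for $m\ge2$, and for $n=2$ our optimal uniform rate uses one neuron more than the minimum. As with other constructions based on bit extraction, the weights are large and need high precision, so the results concern representation and say nothing about training.

\appendix
\section*{\huge Appendices}

\section{Organization of the Appendices}

The appendices answer four questions. \textbf{(1)} What can the modules compute with no extra neurons? See Section~\ref{app:modules}. \textbf{(2)} How do they approximate a smooth target away from finitely many hyperplanes? See Section~\ref{app:key}. \textbf{(3)} How are those hyperplanes dealt with? See Section~\ref{app:lp} for $L^p$ and Section~\ref{app:unif} for the uniform norm. \textbf{(4)} Why are smaller networks insufficient? See Section~\ref{app:lower}.

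\section{Theoretical analysis}

Until Section~\ref{app:lower}, ``network'' means leaky HomoMLP unless stated otherwise. Put $\beta=\alpha^2$ and $\phi=\sigma_\alpha\circ\sigma_\alpha=\sigma_\beta$. By \eqref{eq:inv}, two layers can apply to each coordinate, independently, any one of $\phi$, $\phi^{-1}$ and the identity. All networks that we build have even depth, so they can run alongside further coordinates that are carried unchanged, at one neuron each. Composition adds depths. Linear maps, including the erasure of a coordinate, cost no depth.

We say that the vector $\rho\,(v_1,\dots,v_{w-1},1)$, with $\rho>0$, has \emph{registers} $v_1,\dots,v_{w-1}$ and \emph{scale} $\rho$. Affine maps of the registers are linear maps of the vector.

\subsection{Representation powers of the modules}\label{app:modules}

\begin{lemma}[Shears]\label{lem:shear}
Every shear \eqref{eq:shear} of $\R^w$ is a network of width $w$ and depth $4$. If $g:\R\to\R$ is continuous and piecewise affine with $k$ breakpoints and $i\ne j$, then a network of width $w$ and depth $4k$ adds $g(v_i)$ to register $v_j$. It leaves the last coordinate of every vector of $\R^w$ unchanged.
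\end{lemma}

\begin{proof}
We may assume $\ell\neq0$. For $v$ with $\ell(v)=1$, let $P_v(x)=x+(1-\beta)\ell(x)_-v$. In a basis formed by $v$ and a basis of $\ker\ell$, this map applies $\phi$ to the first coordinate. So $P_v$ and $P_v^{-1}$ have depth two. Let $v'=v+u/(1-\beta)$. Since $\ell(u)=0$, we have $\ell(v')=1$ and
\[
P_{v'}(x)=P_v(x)+\ell(x)_-u=P_v\bigl(x+\ell(x)_-u\bigr).
\]
Thus $P_v^{-1}P_{v'}(x)=x+\ell(x)_-u$. Replacing $\ell$ by $-\ell$ proves the first claim.

Write $g(t)=at+b+\sum_{l=1}^kc_l(t-t_l)_+$. Adding $ax_i+bx_w+\sum_lc_l(x_i-t_lx_w)_+$ to $x_j$ takes one linear map and $k$ shears.
\end{proof}

\begin{lemma}[Unfolding]\label{lem:unfold}
The map $U$ in \eqref{eq:U} is a bijection from $\Omega$ onto
\[
\Gamma=\Bigl\{(t,x_3,\dots,x_k,\rho):\ |t|/2+\textstyle\sum_{j\ge3}|x_j|<\rho\Bigr\}.
\]
Its inverse extends to a homogeneous, Lipschitz, piecewise linear map $\Psi:\R^k\to\R^k$ with integer coefficients. There are bijections $U_M$ of $\R^k$, for $M\ge1$, such that:
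\begin{enumerate}
\item[(i)] $U_M$ and $U_M^{-1}$ are networks of width $k$ and depth $4(k+2)$;
\item[(ii)] on each compact subset of $\Omega$, $U_M=U$ for all large $M$;
\item[(iii)] the last coordinate of $U_M(x)$ has modulus at most $5\|x\|_1$, for all $x\in\R^k$ and all $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r=\rho-\sum_{j\ge3}|x_j|$. Let $\Psi$ keep $x_3,\dots,x_k$ and set
\[
x_1=t-2(t-r)_++2(-t-r)_+,\qquad x_2=r-|t| .
\]
Under $U$ we have $r=|x_1|+|x_2|$. The parts of $\Omega$ given by $x_2\ge0$, by $x_2<0<x_1$, and by $x_1,x_2<0$ correspond to the parts of $\Gamma$ given by $|t|\le r$, by $r<t<2r$, and by $-2r<t<-r$. On each part, substitution shows that $U$ and $\Psi$ are mutually inverse.

To define $U_M$, start from $(a,c)=(x_1,x_2)$. Let $P=Ma-c$ and $Q=-Ma-c$, always evaluated at the current $(a,c)$. Perform in order
\begin{align*}
&1.\ \ c\gets c+M|a|, && 2.\ \ (a,c)\gets(a,c)+2P_+\cdot(1,M),\\
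&3.\ \ (a,c)\gets(a,c)+2Q_+\cdot(-1,M), && 4.\ \ c\gets c-(M-1)|a|.
\end{align*}
Then add $|x_3|,\dots,|x_k|$ to $c$ and move $c$ to the last position. We have $P(1,M)=Q(-1,M)=0$ and $|t|=2t_+-t$. So each of these $k+2$ steps is a shear up to an invertible linear map. The inverse of a shear is a shear, which proves (i).

After step 1, $\max(P,Q)=-x_2$. Step 2 fixes $P$ and lowers $Q$ by $4MP_+$. Step 3 fixes $Q$ and lowers $P$ by $4MQ_+$. Step 4 replaces $c$ by $|a|-\max(P,Q)$.

If $x_2\ge0$, steps 2 and 3 do nothing, and the four steps give $(x_1,|x_1|+|x_2|)$. Suppose $x_2<0$ and $x_2+M|x_1|>0$. Then $P+Q<0$ after step 1, so exactly one of $P,Q$ is positive. It equals $|x_2|$, and it is $P$ if $x_1>0$ and $Q$ if $x_1<0$. Only the corresponding step acts, and the result is $(x_1+2\sgn(x_1)|x_2|,\ |x_1|+|x_2|)$. Hence $U_M=U$ on $\{x_2+M|x_1|>0\}$. These open sets increase to $\Omega$, which proves (ii).

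For arbitrary $x$ with $x_2<0$, the number $\max(P,Q)$ stays in $(0,|x_2|]$ during steps 2 and 3. So $|a|\le|x_1|+4|x_2|$, and step 4 gives $|c|\le|x_1|+5|x_2|$. This proves (iii).
\end{proof}

The next lemma moves the leading binary digit of one register to the front of another, without using a third.

\begin{lemma}[Digit transfer]\label{lem:transfer}
Let $A,B,\delta>0$. Suppose two registers satisfy $u\in[0,2A)\setminus(A-\delta,A)$ and $v\in[0,B-\delta]$. Put $\theta=1$ if $u\ge A$ and $\theta=0$ otherwise. A network of depth $16$, with no extra coordinate, maps $(u,v)$ to $(u-A\theta,\,v+B\theta)$. It never changes the last coordinate.
\end{lemma}

\begin{proof}
The function $H(t)=((t+\delta)_+-t_+)/\delta$ is $0$ for $t\le-\delta$ and $1$ for $t\ge0$. By Lemma~\ref{lem:shear}, perform $v\gets v+BH(u-A)$ and then $u\gets u-AH(v-B)$. Both values of $H$ equal $\theta$.
\end{proof}

We now consider Boolean circuits in which a gate may compute an arbitrary Boolean function of any number of distinct earlier nodes. The \emph{size} $S$ counts inputs, gates and outputs. The \emph{table cost} is $T=\sum_g2^{r_g/2}$, where $r_g$ is the number of arguments of gate $g$. For a bit string $b$, let $\langle b\rangle$ be the integer it represents, most significant bit first.

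\begin{lemma}[Circuits in three neurons]\label{lem:circuit}
For every such circuit $\mathcal C$ there is a network of width $3$ and depth $O(S^4+T)$ that maps $(\langle b\rangle,1)$ to $(\langle\mathcal C(b)\rangle,1)$ for all input strings $b$.
\end{lemma}

\begin{proof}
One register holds a string, whose length at each stage does not depend on the input. The other register is zero. Split a string of length $k$ as $(i,b)$, where $i$ consists of the first $r$ bits, read as an integer. Consider a map
\begin{equation}\label{eq:pop}
\langle(i,b)\rangle\mapsto\lambda\langle b\rangle+o_i
\end{equation}
with arbitrary real $\lambda$ and $o_i$. It is affine on each of the $2^r$ disjoint intervals $[i2^{k-r},(i+1)2^{k-r}-1]$. So it extends to a continuous piecewise affine function with at most $2^{r+1}$ breakpoints. We write its value in the empty register by Lemma~\ref{lem:shear}, and erase the old one. The depth is $O(2^r)$, whatever $k$ is.

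In particular, constant depth suffices to shift the string cyclically, to exchange its first two bits, to duplicate or delete its first bit, or to append a zero. On strings of length $O(S)$, an adjacent transposition therefore costs $O(S)$. Any rearrangement, with copying, deletion and insertion of zeros, costs $O(S^3)$.

We evaluate the gates in order. Let $b$ list the values of the nodes evaluated so far. After adding a dummy argument if necessary, the next gate is a function $\tau(i,j)$ of two $r$-bit strings, with $r=\lceil r_g/2\rceil$. Put $R=2^r$, rearrange the string into $(i,j,b)$, and proceed as follows.
\begin{enumerate}
\item Let $\omega_i=(\tau(i,0),0,\tau(i,1),0,\dots,\tau(i,R-1),0)$. Apply \eqref{eq:pop} with $\lambda=4^R$ and $o_i=\langle\omega_i\rangle$. This gives $(j,b,\omega_i)$.
\item Apply \eqref{eq:pop} with $\lambda=1$ and $o_j=4^{R-1-j}$. This gives $(b,\omega_{ij})$, where $\omega_{ij}$ is $\omega_i$ with the zero after $\tau(i,j)$ changed to one.
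\item With $O(S)$ cyclic shifts and an appended zero, form $(\omega_{ij},b,0)$.
\item Repeat $R$ times: delete the first two bits and add their product to the remaining integer.
\end{enumerate}
Each repetition in step 4 is an instance of \eqref{eq:pop} with a two-bit prefix. Only the marked pair can contribute, so the final string is $(b,\tau(i,j))$. The gate costs depth $O(S^3+2^{r_g/2})$. Sum over the gates, and select the outputs by a last rearrangement.
\end{proof}

We use the standard fact that a polynomial-time computation, such as exact rational arithmetic, has circuits of polynomial size whose gates have at most two arguments.

\begin{lemma}[Smooth functions have cheap circuits]\label{lem:smooth}
Let $h$ have $C^s$ norm at most one on $[0,1]^d$, and let $l\ge J\ge1$ be integers. There is a circuit of size $\mathrm{poly}(l)$ and table cost $O(2^{dJ/2})+\mathrm{poly}(l)$ with the following property. Given $z\in[0,1]^d$ whose coordinates are quotients of $l$-bit integers, it returns a rational number within $O(2^{-Js})$ of $h(z)$. The constants and polynomials depend only on $d,s$.
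\end{lemma}

\begin{proof}
For a closed dyadic cube $Q$ of side $2^{-j}$, $0\le j\le J$, let $P_Q$ be the Taylor polynomial of $h$ of degree $\kappa$ at its center. Then $|h-P_Q|\le C2^{-js}$ on $Q$. Let $D_Q$ be $P_Q$ minus the polynomial of the parent cube, with $D_Q=P_Q$ for $j=0$. Then $|D_Q|\le C2^{-js}$ on $Q$. By equivalence of norms on polynomials of degree at most $\kappa$, the coefficients of $D_Q$ are $O(2^{-js})$ in the coordinates that identify $Q$ with $[0,1]^d$.

Round these coefficients to multiples of $2^{-e_j}$, where $e_j=\lceil Js\rceil+J-j$, and call the result $\tilde D_Q$. Each rounded coefficient is $2^{-e_j}$ times an integer of modulus $O(2^{(s+1)(J-j)})$. So $\tilde D_Q$ is described by $O(J-j+1)$ bits. Each bit is computed by one gate from the $dj$ bits that specify $Q$. There are $O(J^2)$ such gates, with table cost
\[
O\Bigl(\sum_{j=0}^J(J-j+1)2^{dj/2}\Bigr)=O(2^{dJ/2}).
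\]
The rest of the circuit finds nested cubes $Q_0\supset\dots\supset Q_J\ni z$ and evaluates $\sum_j\tilde D_{Q_j}(z)$ exactly. This takes polynomial time. Since $\sum_jD_{Q_j}=P_{Q_J}$, the error is $O(2^{-Js}+\sum_j2^{-e_j})=O(2^{-Js})$.
\end{proof}

\subsection{Approximation away from finitely many hyperplanes}\label{app:key}

Both upper bounds come from the following proposition. It is essential that neither the depth nor $\Lambda$ depends on $K$.

\begin{proposition}\label{prop:key}
Let $w=\max\{n,m,3\}$, $s>0$ and $0<\epsilon<1$. There is a finite union $Z$ of hyperplanes through the origin with the following property. For every $f\in\Hs$ there is $\Lambda<\infty$ such that, for every compact $K\subset\Sp\setminus Z$, some network $F$ of width $w$ and even depth at most $C(n,m,s)\,\epsilon^{-d/(2s)}$ satisfies
\[
|F-f|\le\epsilon\ \text{ on }K,\qquad |F|\le\Lambda\ \text{ on }\Sp .
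\]
\end{proposition}

\begin{proof}
Implicit constants depend only on $n,m,s$, and it suffices to reach error $O(\epsilon)$. By appending zero components to $f$, we may assume $m=w$. Let
\[
q=\bigl\lceil\log_2(1/\epsilon)/\min(s,1)\bigr\rceil+q_0,
\]
where $q_0=q_0(n)$ is a large integer. For $x\in\Omega\subset\R^n$, define $z(x)\in(0,1)^d$ by
\[
U(x)=\|x\|_1\,\bigl(4z_1(x)-2,\dots,4z_d(x)-2,\ 1\bigr).
\]
On each open orthant $U$ is linear and invertible, so each condition $z_i(x)=j2^{-q}$ is a nontrivial linear equation there. Let $Z$ be the union of the coordinate hyperplanes and of all hyperplanes obtained in this way for $0\le j\le2^q$.

\medskip\noindent\textbf{Step 1: the encoder.}
Fix $K$. Choose $M$ with $U_M=U$ on $K$. Choose $\delta\in(0,1)$ such that every $z_i(x)$, $x\in K$, is at distance at least $\delta$ from $2^{-q}\Z$. After $U_M$ and a linear map, a point $x\in K$ has scale $\|x\|_1$ and registers $z_1,\dots,z_d$. The remaining $w-n$ registers are zero.

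For $i=2,\dots,d$, transfer the first $q$ binary digits of $z_i$ to register 1 by Lemma~\ref{lem:transfer}. Here $A=2^{-1},\dots,2^{-q}$ for each $i$, while $B$ starts at $1$ and doubles at every transfer. Then erase all registers except the first, which now lies in $[0,2^{(d-1)q})$.

Register 2 exists because $w\ge3$, and it is now empty. Transfer to it the leading $dq$ digits of register 1, with $A=2^{(d-1)q-1},\dots,2^{-q}$ and $B=1,2,4,\dots$. Transfers preserve registers modulo $2^{-q}$. So every register is always an integer or at distance at least $\delta$ from $2^{-q}\Z$, and the hypotheses of Lemma~\ref{lem:transfer} hold throughout.

Register 2 now holds an integer $a(x)\in[0,2^{dq})$. Its bits are the first $q$ digits of $z_1(x),\dots,z_d(x)$ in a fixed order. This description defines $a(x)$ on all of $\Sp\setminus Z$, independently of $K$.

For an arbitrary input, let $v$ and $\rho$ be the second and last coordinates at this point. Erase the first coordinate, write $v_+-(v-2^{dq}\rho)_+$ in it with two shears, and output this number together with $\rho$. The first output equals $v$ on $K$, and its modulus is always at most $2^{dq}|\rho|$. The coordinate $\rho$ has not changed since $U_M$. By Lemma~\ref{lem:unfold}(iii), we have a network $E_K$ of width $w$ and depth $O(q)$ with
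\begin{equation}\label{eq:enc}
E_K(x)=\|x\|_1\,(a(x),1)\ \text{ on }K,\qquad \|E_K(x)\|_\infty\le5\cdot2^{dq}\|x\|_1\ \text{ on }\R^n .
\end{equation}

\medskip\noindent\textbf{Step 2: the circuit.}
We describe a circuit, independent of $K$, by its action on the strings $a(x)$ with $x\in\Sp\setminus Z$.

Let $\tilde z$ be $z(x)$ truncated to $q$ digits. The circuit computes $\tilde x=\Psi(4\tilde z_1-2,\dots,4\tilde z_d-2,1)$. Then $|\tilde x-x/\|x\|_1|\le C(n)2^{-q}$, so for large $q_0$ we have $1/(2\sqrt n)\le|\tilde x|\le2$.

By homogeneity, on any fixed spherical shell, $f$ has $C^s$ norm $O(1)$ and is $\min(s,1)$-H\"older with constant $O(1)$. Apply Lemma~\ref{lem:smooth}, after rescaling, to each component of $f$ on each of the $2n$ facets of $[-1,1]^n$. Take $J=\lceil s^{-1}\log_2(1/\epsilon)\rceil$ and $l=O(q)$. Since $f(\tilde x)=\|\tilde x\|_\infty f(\tilde x/\|\tilde x\|_\infty)$, the circuit obtains a rational vector $y\in\R^w$ with
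\begin{equation}\label{eq:y}
\bigl|y-f(x/\|x\|_1)\bigr|=O(\epsilon).
\end{equation}
If $y_1=0$, it replaces $y_1$ by $2^{-q}$. This preserves \eqref{eq:y} and puts $y$ in the cone $\Omega$ of $\R^w$.

Next it computes $U(y)=c\,(\eta,1)$ in dimension $w$. Here $0<c\le C_0$ for an integer constant $C_0$. It rounds each coordinate of $\eta$ toward zero to a multiple of $2^{-q}$, obtaining $\tilde\eta$. Then $(\tilde\eta,1)\in\Gamma$, and $k_i=2^q(\tilde\eta_i+2)$ is a nonnegative integer with $q+2$ bits.

Finally it approximates $c$ by a product. For $1\le j\le q$, let $\gamma_j=1/2$ and $\gamma_{q+j}=(1+2^{-j})^{-1}$. Start with $\tilde c=C_0$. For $j=1,\dots,2q$, multiply $\tilde c$ by $\gamma_j$ if the result is at least $c$, and record the decision as a bit $b_j$.

After $q$ steps, either $\tilde c=C_02^{-q}$ or $\tilde c<2c$. In the second case, induction gives $\tilde c<(1+2^{-j})c$ after step $q+j$, because $1+2^{1-j}<(1+2^{-j})^2$. In both cases the final value satisfies
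\[
\tilde c=C_0\prod_{j=1}^{2q}\gamma_j^{b_j},\qquad 0\le\tilde c-c\le C_02^{-q}.
\]

The output string is $(b_1,\dots,b_{2q},k_1,\dots,k_{w-1})$. The bits of $k_1,\dots,k_{w-2}$ are listed least significant first, and those of $k_{w-1}$ most significant first. Everything outside Lemma~\ref{lem:smooth} takes time polynomial in $q$. Hence Lemma~\ref{lem:circuit} realizes the circuit at width $3$ and depth
\[
\mathrm{poly}(q)+O(2^{dJ/2})=O(\epsilon^{-d/(2s)}).
\]

\medskip\noindent\textbf{Step 3: the decoder.}
We first consume the bits $b_j$. Suppose the scale is $\rho$, and one register holds a $k$-bit integer $u$ with leading bit $b_j$. The number $\gamma_j^{b_j}$ is a piecewise affine function of $u$ with two breakpoints, so we can write it in an empty register. That coordinate then equals $\rho\gamma_j^{b_j}$. Make it the new scale and erase the old one.

Relative to the new scale, the first register is $u\gamma_j^{-b_j}$. This is at most $2^{k-1}-1$ if $b_j=0$, and at least $2^{k-1}$ if $b_j=1$. Apply to it a continuous piecewise affine function that equals $t$ for $t\le2^{k-1}-1$ and $\gamma_jt-2^{k-1}$ for $t\ge2^{k-1}$. At width $3$ and constant depth, we have deleted $b_j$ and multiplied the scale by $\gamma_j^{b_j}$.

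After these $2q$ steps, transfer the bits of $k_1,\dots,k_{w-2}$ to the $w-2$ empty registers, using Lemma~\ref{lem:transfer} with $\delta=1$. The integer $k_{w-1}$ stays behind. If the scale before Step 2 was $1$, a linear map now gives the vector $\tilde c\,(\tilde\eta,1)\in\Gamma$.

Only finitely many such vectors occur as $x$ ranges over $\Sp\setminus Z$. By Lemma~\ref{lem:unfold}(ii), one network $U_{M'}^{-1}$ agrees with $\Psi$ on all of them. Apply it. Since $\Psi$ is Lipschitz, the result is within $O(2^{-q})$ of $\Psi(c\,(\eta,1))=y$.

\medskip
Let $G:\R^2\to\R^w$ be the network formed by Steps 2 and 3, and put $F=G\circ E_K$. On $K$ we have $F(x)=\|x\|_1G(a(x),1)$, which is within $O(\epsilon)$ of $f(x)$ by \eqref{eq:y}. The map $G$ is continuous and independent of $K$. So the second part of \eqref{eq:enc} bounds $|F|$ on $\Sp$ independently of $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}: $L^p$ approximation at minimum width}\label{app:lp}

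Let $\nu$ be the image of $|x|^p\,d\mu$ under $x\mapsto x/|x|$. Then $\nu(\Sp)\le1$, and $\|g\|_{L^p(\mu)}=\|g\|_{L^p(\nu)}$ for every homogeneous Borel function $g$.

For (b), take $Z$ from Proposition~\ref{prop:key} with accuracy $\epsilon/2$. If $O$ is a uniformly random rotation, each point of $\Sp$ lies in $OZ$ with probability zero. By Fubini's theorem we can fix $O$ with $\nu(\Sp\cap OZ)=0$.

Apply the proposition to $f\circ O$ and compose with $O^{-1}$. For each compact $K\subset\Sp\setminus OZ$, this gives a network $F$ of the required width and depth with
\[
\|f-F\|_{L^p(\nu)}\le\epsilon/2+(\Lambda+\sqrt m)\,\nu(\Sp\setminus K)^{1/p}.
\]
Since $\Lambda$ does not depend on $K$, a large enough $K$ makes the last term at most $\epsilon/2$.

For (a), smooth functions on $\Sp$ are dense in $L^p(\nu)$. The homogeneous extension of such a function is a multiple of an element of $\Hs$, so (b) applies. \qed

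\medskip\noindent\textbf{Targets given on a compact set.}
In \cite{tang}, $f$ is defined only on a compact set $\mathbb X$. For each $u\in\Sp$, the ratio $f(ru)/r$ is constant on $\{r>0:ru\in\mathbb X\}$. Let $h(u)$ be this constant if that set has positive length, and zero otherwise. Then $h$ is measurable by Fubini's theorem, and $f(x)=|x|h(x/|x|)$ almost everywhere on $\mathbb X$. So Theorem~\ref{thm:lp} covers this setting.

\medskip\noindent\textbf{Two inputs and mixed activations.}
Let $n=2$ and $m=1$, and allow each neuron its own homogeneous activation. Then width $2$ suffices in the setting of \cite{tang}. By density and scaling, it is enough to treat a continuous $f$ on the $\ell_1$ unit ball.

Put $h(t)=f(\Psi(t,1))$, and let $|h|\le B$ on $[-2,2]$. Width-one networks with biases, whose activations are Leaky ReLUs and absolute values, are dense in $L^1([-2,2])$ \cite[Theorem~3]{cai}. Take such a network $g$ close to $h$. Multiply its biases by a second input $\rho$, carried by an identity neuron. With two ReLU layers, replace its output $v$ by $\max(\min(v,B\rho),-B\rho)$.

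The resulting width-two network $G$ satisfies $|G(t,\rho)|\le B|\rho|$. By Lemma~\ref{lem:unfold} and dominated convergence, $G\circ U_M\to G\circ U$ in $L^1$ of the ball. Since $U$ preserves area, $G\circ U$ is within $\frac13\|g-h\|_{L^1([-2,2])}$ of $f$ in this norm.

\subsection{Proof of Theorem~\ref{thm:unif}: uniform approximation}\label{app:unif}

For scalar $f$, we construct a network that maps $(x,0)$ to $(x,F(x))$. Since it returns $x$, the components of a vector target can be treated one after another, at one extra neuron for each further component. So assume $m=1$.

We start with (b). Let $w=\max\{n,3\}$. The state is $(x,y)\in\R^{w+1}$, where $x$ is padded with a zero if $n=2$.

\medskip\noindent\textbf{Step 1: adding a network in place.}
Let $G:\R^n\to\R$ be a network of width $w$ and even depth $L$. Padding its matrices with zeros makes $G$ the first component of a network $\Phi:\R^w\to\R^w$ with square matrices. An arbitrarily small perturbation makes all of these matrices invertible. It changes $G$ into a function $g$ that is as close to $G$ on $\Sp$ as we wish.

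By \eqref{eq:inv}, $\Phi^{-1}$ is now also a network of width $w$ and depth $L$. Apply $\Phi$ to $x$, add its first component to $y$ with either sign, and apply $\Phi^{-1}$. This computes $(x,y)\mapsto(x,y\pm g(x))$ exactly, at width $w+1$ and depth $2L$.

\medskip\noindent\textbf{Step 2: a bounded correction.}
Put $\theta=1-\beta$ and $\clip_b(t)=\max(-b,\min(t,b))$ for $b\ge0$. Checking the cases $t>b$, $|t|\le b$ and $t<-b$ gives
\[
\phi^{-1}\bigl(\phi(t-b)+2\beta b\bigr)-\beta b=t-\theta\clip_b(t).
\]
Take $b=\lambda\|x\|_1$ with $\lambda>0$. Adding a multiple of $b$ to $y$ costs $n$ shears. Subtract $g(x)$ from $y$, apply the displayed map, and add $g(x)$ back. This performs
\begin{equation}\label{eq:update}
y\gets y-\theta\clip_{\lambda\|x\|_1}\bigl(y-g(x)\bigr)
\end{equation}
at width $w+1$ and depth $2L+O(n)$, and it leaves $x$ unchanged.

\medskip\noindent\textbf{Step 3: halving the error.}
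Suppose the network built so far satisfies $|y-f(x)|\le E\|x\|_1$ for all $x$, where $0<E\le1$. Put
\[
\lambda=\frac{E}{2n+2},\qquad k=2n+\Bigl\lceil\frac{2n+2}{\theta}\Bigr\rceil .
\]
Take $Z$ from Proposition~\ref{prop:key} with accuracy $\lambda/2$. Let $O_1,\dots,O_k$ be independent uniformly random rotations. Almost surely, any $n$ hyperplanes taken from $n$ different sets $O_iZ$ have linearly independent normals. Fix such rotations.

No point of $\Sp$ lies in $n$ of the sets $O_iZ$. By compactness, the same holds for sufficiently small open neighborhoods $N_i$ of $\Sp\cap O_iZ$ in $\Sp$. Apply the proposition to $f\circ O_i$ on $O_i^{-1}(\Sp\setminus N_i)$, compose with $O_i^{-1}$, and perturb as in Step 1. We obtain $g_1,\dots,g_k$ such that, for each $x$,
\[
|g_i(x)-f(x)|\le\lambda\|x\|_1
\]
holds for all but at most $n-1$ indices $i$. Call the indices for which it holds \emph{good} for $x$.

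Perform \eqref{eq:update} with $g_1,\dots,g_k$ in turn. Fix $x$ with $\|x\|_1=1$, and follow the quantity $\Delta=(|y-f(x)|-2\lambda)_+$. Any update increases $\Delta$ by at most $\theta\lambda$.

A good update replaces $\Delta$ by $(\Delta-\theta\lambda)_+$. Indeed, if $|y-f(x)|\ge2\lambda$, then $y-g_i(x)$ has the sign of $y-f(x)$ and modulus at least $\lambda$, so $y$ moves toward $f(x)$ by exactly $\theta\lambda$. Otherwise the new $y$ lies between the old $y$ and $g_i(x)$, and $\Delta$ stays zero.

If $\Delta$ were positive throughout, its final value would be at most $E-(k-2(n-1))\theta\lambda<0$. So $\Delta$ vanishes at some moment, and its final value is at most $(n-1)\theta\lambda$. The final error is therefore at most $(n+1)\lambda=E/2$. Since $k$ depends only on $n$ and $\alpha$, this round costs depth $O(E^{-d/(2s)})$.

\medskip\noindent\textbf{Step 4: iteration.}
Start from $y=0$ and $E=1$, which is valid because $|f(x)|\le|x|\le\|x\|_1$. After $I=\lceil\log_2(\sqrt n/\epsilon)\rceil$ rounds, the error is at most $\epsilon|x|$. The total depth is
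\[
O\Bigl(\sum_{i<I}2^{id/(2s)}\Bigr)=O(\epsilon^{-d/(2s)}).
\]
This proves (b).

\medskip
For (a), we may assume by density that $f$ is smooth on $\Sp$. If $n\ge3$, apply (b) to a multiple of $f$. If $n=2$, we use running maxima, as in \cite{hanin}. Let $D$ be a Lipschitz constant of $f$ on $\R^2$. For $z\in\Sp$, let $z^\perp$ be a unit vector orthogonal to $z$, and put
\[
g_z(x)=f(z)\,(z\cdot x)_++f(-z)\,(z\cdot x)_--D\,|z^\perp\cdot x| .
\]
The first two terms add up to $f((z\cdot x)z)$. Hence $g_z\le f$, with equality at $x=z$. By compactness, a maximum of finitely many $g_z$ is within $\epsilon/2$ of $f$ on $\Sp$.

By Lemma~\ref{lem:shear}, we can add $\pm g_z(x)$ to $y$ at width $3$. So we can initialize $y$ to one of these functions, and perform $y\gets g_z(x)+\phi^{\circ j}(y-g_z(x))$ for each of the others, where $\phi^{\circ j}$ is the $j$-th iterate. As $j\to\infty$, this update converges to $y\gets\max(y,g_z(x))$ uniformly on compact sets. A large $j$ finishes the proof. \qed

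\subsection{Proof of Theorem~\ref{thm:lower}: lower bounds}\label{app:lower}

We may assume $\sigma=\sigma_\alpha$ with $\alpha\in[-1,1]$. As in Section~\ref{app:unif}, a scalar HomoMLP of width $n$ is a uniform limit on $\Ball$ of functions $\Phi_1$, where $\Phi:\R^n\to\R^n$ is a HomoMLP with invertible matrices. It suffices to prove lower bounds at width $n$ for these functions. If $\alpha>0$, then $\Phi$ is a homogeneous homeomorphism.

\medskip\noindent\textbf{Part (a).}
If the width is less than $n$, then $W_0$ has a kernel, and $F$ is constant along some direction. The functions that do not depend on $x_1$ form a closed subspace of $L^1(\Ball)$ that does not contain $|x|$. By rotation invariance, the distance from $|x|$ to $F_1$ is bounded below by a positive constant.

If the width is less than $m$, then $v\cdot F=0$ for some unit vector $v$. Since $n\ge2$, there is a continuous homogeneous $f$ with linearly independent components. Its distance from $F$ is at least $\min_{|v|=1}\|v\cdot f\|_{L^1(\Ball)}>0$.

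It remains to exclude width $2$ for a Leaky ReLU when $n=2$. The map $x\mapsto\Phi(x)/|\Phi(x)|$ is a homeomorphism of the circle, so $\{\Phi_1>0\}\cap\Sp$ is an arc. Let $f(x)=x_1x_2/|x|$. An arc that meets both the first and third open quadrants crosses all of the second or the fourth. So $f\Phi_1\le0$ throughout some open quadrant, and $\|f-\Phi_1\|_{L^1(\Ball)}\ge\frac14\|f\|_{L^1(\Ball)}$.

\medskip\noindent\textbf{Part (b).}
If $\alpha>0$, then $\Phi_1$ vanishes somewhere on $\Sp$, and its error for the target $|x|$ is at least $1$.

If $-1<\alpha\le0$, choose $x\in\Sp$ such that all coordinates of $W_0x$ are negative. Then $\sigma(W_0x)=|\alpha|\,\sigma(-W_0x)$, so $\Phi_1(x)=|\alpha|\,\Phi_1(-x)$. An error $\epsilon$ for the target $|x|$ must satisfy $1-\epsilon\le|\alpha|(1+\epsilon)$. Thus $\epsilon\ge(1-|\alpha|)/(1+|\alpha|)$.

If $\alpha=-1$, then $\Phi_1$ is even, and its error for the target $x_1$ is at least $1$.

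\medskip\noindent\textbf{Part (c).}
We adapt the argument of \cite{siegel}. We use the following result of \cite{bhlm}: for an architecture with $P$ parameters and $Q$ units whose activations are piecewise linear with two pieces, the signs of the computed functions form a class of VC dimension $O(PQ)$.

For each depth up to $L$, the VC dimension is therefore at most some integer $V$ with $L\le V=O(W^3L^2)$. By the Sauer--Shelah lemma, the HomoMLPs in question produce at most $L(eN/V)^V\le(e^2N/V)^V$ sign patterns on any $N\ge V$ points. Here zero is assigned a fixed sign. This number is less than $e^{N/8}/2$ once $N/V$ exceeds an absolute constant. Choose such an $N$ of the form $k^d$, with $k$ an integer and $N=O(V)$.

Fix a smooth function $\psi$, compactly supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. For signs $\xi=(\xi_j)$ indexed by $j\in\{0,\dots,k-1\}^d$, put
\[
h_\xi(z)=c_1k^{-s}\sum_j\xi_j\,\psi(kz-j).
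\]
Let $f_\xi(x)=x_nh_\xi(x_1/x_n,\dots,x_d/x_n)$ for $x_n>0$, and $f_\xi(x)=0$ otherwise. For small $c_1=c_1(n,s)$, all $f_\xi$ belong to $\Hs$.

Suppose each $f_\xi$ has an approximant $F_\xi$ with $L^1(\Ball)$ error less than $c_2k^{-s}$. Let $t$ be uniform in $[1/4,3/4]^d$. Let $\pi(\xi,t)$ be the fraction of indices $j$ for which the sign of $F_\xi((j+t)/k,1)$ differs from $\xi_j$. By homogeneity and a change of variables,
\[
C(n)\,c_2k^{-s}\ \ge\ \int_{[0,1]^d}|h_\xi(z)-F_\xi(z,1)|\,dz\ \ge\ 2^{-d}c_1k^{-s}\,\mathbb E_t\,\pi(\xi,t).
\]
For small $c_2=c_2(n,s)$, this gives $\mathbb E_t\,\pi(\xi,t)\le1/8$ for every $\xi$. So for some $t$, the average of $\pi(\xi,t)$ over $\xi$ is at most $1/8$.

By Markov's inequality, at least $2^{N-1}$ vectors $\xi$ are then within Hamming distance $N/4$ of a pattern produced on the $N$ points $((j+t)/k,1)$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ vectors. So there are at least $e^{N/8}/2$ patterns, a contradiction.

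Hence some $f_\xi$ is at distance at least $c_2N^{-s/d}\ge c\,(W^3L^2)^{-s/d}$ from every HomoMLP of width $W$ and depth at most $L$. \qed

\end{document}
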